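# Physics-informed learning and compressive collocation with oscillatory diffusion: lower bounds and sharp sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive Fourier collocation and periodic Physics-Informed Neural Networks (PINNs) can recover an $s$-sparse solution of a $d$-dimensional diffusion-reaction equation from about $s$ random collocation points. Brugiapaglia, Dexter, Karam and Wang proved this for sparse, nearly constant diffusion coefficients and left the general case open. We show that, over uniformly elliptic coefficients with $|\nabla a|\le G$, the sample complexity of their training problem is
$$G^2s+(G^4s)^{d/(d+2)}$$
up to logarithmic factors, in every dimension $d\ge3$. Below this threshold, training fails for every value of the tuning parameter. The example that shows this has a coefficient in two variables and a solution in one, so the exponent of $G$ grows with variables that do not appear in the data. We also show that rescaling the Fourier features lowers the sample complexity to $G^2s$, and that in high dimension no rescaling does better.

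## 1. Introduction

Numerical solvers for high-dimensional Partial Differential Equations (PDEs) can afford only a few evaluations of the equation, compared with the size of a grid. Compressive sensing and deep learning both offer ways to work in this regime. *Compressive Fourier Collocation (CFC)* [15] fits a sparse trigonometric polynomial to the equation at random points. *Physics-Informed Neural Networks (PINNs)* [12] do the same with a neural network.

Brugiapaglia, Dexter, Karam and Wang [5] connected the two approaches through a *practical existence theorem*. They constructed periodic PINNs that attain $s$-term Fourier accuracy from a number of points that is nearly linear in $s$ and depends mildly on the dimension. Their theorem requires a diffusion coefficient that is sparse and close to a constant, with small gradient. They pose the extension to more general coefficients as an open problem [5, §5.1.2] and attribute the restrictions to their method of proof [5, §6].

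This paper determines how far the theorem extends. The restrictions can be removed, but oscillations of the coefficient have a cost, which we identify up to logarithmic factors.

### 1.1 Main contributions

**i) A lower bound for periodic PINNs and CFC.** We construct a coefficient with $|\nabla a|\le G$ and an $s$-sparse solution for which the training problem of [5] needs $G^2s+(G^4s)^{d/(d+2)}$ points, up to a factor of order $\min\{d,\log(Gs)\}$ (Theorem 1). With fewer points, every minimizer has relative $H^2$-error at least $1/2$. The same holds in $L^2$ once $G$ exceeds a polylogarithmic threshold.

**ii) A matching practical existence theorem.** The same number of points, times logarithmic factors, suffices for every uniformly elliptic $C^1$ coefficient (Theorem 2). No sparsity or smallness is assumed. This solves the open problem of [5] for $d\ge3$.

**iii) The best rescaling of the features.** A different normalization of the Fourier basis brings the sample complexity down to $G^2s$ in every dimension. For $d\gtrsim\log(Gs)$ this is optimal among all normalizations, up to logarithmic factors (Theorem 3).

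### 1.2 Contextualization of the contributions

The closest results are those of [5] and of its predecessor [15], which treats pure diffusion and allows a small nonsparse part in the coefficient. Both are perturbative and give only sufficient conditions. They rely on sparse recovery in bounded Riesz systems [6]; see also [1]. Inserting the standard elliptic estimates into the sample bound of [5] gives $G^{10}s$, and applying [6, Theorem 1.1] directly gives $G^4s$. Our main contribution is the lower bound, together with the dimension-dependent upper bound that matches it. We know of no earlier lower bound for these methods in terms of the coefficient.

The difficulty of training PINNs with oscillatory coefficients is studied in [9]. The obstruction found here concerns exact minimizers of a convex problem, so a better optimizer cannot remove it. In sparse regression, lower bounds for separable or preconditioned penalties are known for specially built ill-conditioned designs [11, 17]. Our design matrix has to come from a scalar elliptic operator.

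Several tools are borrowed. The hard solution uses a corrector from periodic homogenization [2] and Rudin–Shapiro polynomials [14]. Interpolating arbitrary data with a small $\ell^1$-norm is a form of the quotient property [16], and part (iii) of Theorem 1 uses the null space argument of [7]. Lemma 5 combines Maurey's empirical method with level sets, in the spirit of [4, 6, 10]. The space $L^{2d/(d+2)}$ was used as a substitute for $H^{-1}$ in PINN losses in [3]. Weighting coefficients by the uniform norms of the basis functions is the principle of [13].

### 1.3 Outline of the paper

We describe the model problem and state the two main theorems in §2. Rescaled features are discussed in §3. All proofs are in §4, and §5 lists limitations and open problems.

## 2. Problem setting

**Notation.** Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with $d\ge3$, and let $F_\nu(\mathbf x)=e^{2\pi\mathrm i\nu\cdot\mathbf x}$ for $\nu\in\mathbb Z^d$. The Euclidean norm is $|\cdot|$. As in [5],
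$$\|v\|_{H^2}^2=\sum_\nu(1+4\pi^2|\nu|^2+16\pi^4|\nu|^4)\,|\langle v,F_\nu\rangle|^2,$$
and $\|v\|_{W^{2,\infty}}$ is the largest uniform norm of a partial derivative of order at most two. The hyperbolic cross of order $n$ is
$$\Lambda=\Big\{\nu\in\mathbb Z^d:\prod_{l=1}^d(1+|\nu_l|)\le n\Big\},\qquad N=|\Lambda|.$$
We recall that $\log N\lesssim\log(2n)\log(2d)$ [5, §2.2]. We write $V_\Lambda$ for the span of $\{F_\nu\}_{\nu\in\Lambda}$ and $v_\Lambda$ for the orthogonal projection of $v$ onto it.

A function is *$s$-sparse* if it has at most $s$ nonzero Fourier coefficients. For positive weights $\theta=(\theta_\nu)$ and $r=1,2$, set
$$\|v\|_{\theta,r}=\big\|(\theta_\nu\langle v,F_\nu\rangle)_\nu\big\|_{\ell^r},\qquad \sigma_s(v)_\theta=\min_{w\ s\text{-sparse}}\|v-w\|_{\theta,1}.$$

**Model problem.** Fix $\kappa\ge2$ and $\rho\in[1/\kappa,\kappa]$. We consider
$$\mathscr Lu:=-\nabla\cdot(a\nabla u)+\rho u=f\quad\text{on }\mathbb T^d,$$
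where, for some $G\ge1$, the coefficient belongs to
$$\mathcal A_G=\{a\in C^1(\mathbb T^d):\ 1/\kappa\le a\le\kappa,\ |\nabla a|\le G\}.$$
All constants, including those in $O(\cdot)$, depend on $\kappa$ only. In particular, they do not depend on $d$. The unnumbered constants $C,c>0$ may change from line to line.

### 2.1 Periodic PINNs and compressive Fourier collocation

Let $\mathbf x_1,\dots,\mathbf x_m$ be independent and uniform on $\mathbb T^d$, and put $\|v\|_m^2=\frac1m\sum_i|v(\mathbf x_i)|^2$. For $\lambda>0$, consider the square-root LASSO problem
$$\min_{v\in V_\Lambda}\ \|\mathscr Lv-f\|_m+\lambda\|v\|_{\theta,1}.\tag{1}$$
The CFC method analyzed in [5] is (1) with $\theta=\omega$, where
$$\omega_\nu=4\pi^2|\nu|^2+\rho/a_0,\qquad a_0=\int_{\mathbb T^d}a .$$
The networks of [5, §5.2] have fixed hidden layers that reproduce the features $F_\nu/\omega_\nu$ exactly. Their last layer is trained with an $\ell^1$ penalty. Training them is therefore the same problem, and all our statements apply to both methods.

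### 2.2 A lower bound and a matching practical existence theorem

Throughout, let
$$M_*=G^2s+(G^4s)^{d/(d+2)},\qquad \ell=\log(2Gs).$$

**Theorem 1 (Lower bound).** *There are constants $C_0,c_0>0$ with the following property. Let $s\ge10$, $G\ge C_0$ and $n\ge(Gs)^{C_0}$. There exist a trigonometric polynomial $a=a(x_1,x_2)\in\mathcal A_G$ with $\|a-1\|_{L^\infty}\le1/(Gs)$ and a real $s$-sparse function $u=u(x_1)\in V_\Lambda$, both independent of $d$, such that, if $f=\mathscr Lu$ and*
$$m\le c_0\,\frac{M_*}{\min\{d,\ell\}},\tag{2}$$
*then the following hold with probability at least $9/10$.*

*(i) For every $\lambda>0$, every minimizer $\hat u$ of (1) with $\theta=\omega$ satisfies*
$$\|u-\hat u\|_{H^2}\ge\tfrac12\|u\|_{H^2}.$$

*(ii) If $G\ge C_0\log^3N$, these minimizers also satisfy $\|u-\hat u\|_{L^2}\ge\frac12\|u\|_{L^2}$.*

*(iii) If a map $\mathcal D:\mathbb R^m\to H^2(\mathbb T^d)$ satisfies*
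$$\big\|v-\mathcal D\big((\mathscr Lv(\mathbf x_i))_{i\le m}\big)\big\|_{H^2}\le K\,\frac{\sigma_s(v)_\omega}{\sqrt s}\quad\text{for all real }v\in V_\Lambda,$$
*then $K^2\ge c\,M_*/(m\min\{d,\ell\})$.*

**Theorem 2 (Practical existence theorem for general coefficients).** *There are constants $C_1,c_1>0$ with the following property. Let $G\ge1$, $a\in\mathcal A_G$, $s,n\in\mathbb N$, $\varepsilon\in(0,1)$, $u\in C^2(\mathbb T^d)$ and $f=\mathscr Lu$. Suppose that*
$$m\ge C_1M_*\,\ell^2\log(2N/\varepsilon),\qquad\lambda=\frac{c_1}{G\sqrt s}.\tag{3}$$
*Then, with probability at least $1-\varepsilon$, every minimizer $\hat u$ of (1) with $\theta=\omega$ satisfies*
$$\|u-\hat u\|_{H^2}\le C\left(\frac{\sigma_s(u_\Lambda)_\theta}{\sqrt s}+Gd\,\frac{\|u-u_\Lambda\|_{W^{2,\infty}}}{\sqrt s}+G^2\|u-u_\Lambda\|_{H^2}\right).\tag{4}$$
*One such event serves all $u\in V_\Lambda$ simultaneously.*

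**Proof sketch.** When $a$ oscillates, a bounded forcing term can produce a solution whose penalty $\|u\|_{\omega,1}$ is of order $G\sqrt s$. Training fails if the samples of $f$ can be matched with a smaller penalty.

There are two ways to match them. Narrow bumps act through $a\Delta v$ and cost about $\sqrt m$. Odd bumps of width $m^{-1/d}$ act through $\nabla a\cdot\nabla v$ and cost about $m^{1/2+1/d}/G$. Comparing these costs with $G\sqrt s$ gives the two terms of $M_*$.

For the upper bound, we discretize the $L^p$-norm of the residual with $1/p=1/2+1/d$. This exponent matches the number of low frequencies, and it is also the one for which $L^p$ embeds in $H^{-1}$. Complete proofs are given in §4. ∎

We point out three features of these results.

(i) The hypothesis of [5] implies $a_0/2\le a\le2a_0$ and $|\nabla a|\le a_0$. Its coefficients thus have bounded $G$, and (3) reduces to its sample bound $s\log^2(2s)\log(2N/\varepsilon)$.

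(ii) The second term of $M_*$ dominates when $s\le G^{d-2}$. For fixed $s$, the exponent of $G$ is $12/5$ for $d=3$, $3$ for $d=6$ and $15/4$ for $d=30$. The same pair $(a,u)$ realizes all these exponents. For $d\ge\ell$ the growth saturates at $M_*\asymp G^4s$.

(iii) The solution in Theorem 1 is exactly sparse and lies in $V_\Lambda$, so the right-hand side of (4) vanishes. Enlarging the constants in the error bound therefore cannot compensate for too few points.

## 3. Rescaling the Fourier features

The weights $\omega$ account for the term $a\Delta v$ but not for $\nabla a\cdot\nabla v$. This suggests using
$$\tilde\omega_\nu=\omega_\nu+G|\nu|.$$
In the networks of [5], this multiplies each feature by a constant and leaves the architecture unchanged.

**Theorem 3 (Optimal rescaling).**

*(i) Theorem 2 holds for $\theta=\tilde\omega$ with $M_*$ replaced by $G^2s$.*

*(ii) There are constants $C_0,c_0>0$ such that, for $s\ge10$, $G\ge C_0$, $d\ge C_0\ell$ and $n\ge(Gs)^{C_0}$, some coefficient $a=1+\alpha\sin(2\pi kx_1)\in\mathcal A_G$ has the following property. For any deterministic positive weights $\theta$ there is a nonzero real $s$-sparse $u\in V_\Lambda$ such that, if $m\le c_0G^2s/\ell^2$, then with probability at least $9/10$ every minimizer of (1) with $f=\mathscr Lu$, for every $\lambda>0$, satisfies*
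$$\|u-\hat u\|_{L^2}\ge\tfrac12\|u\|_{L^2}.$$

The weights in (ii) may depend on $a$. Since $\omega_\nu\le\tilde\omega_\nu\le2G\omega_\nu$, the rescaling in (i) enlarges the first term of (4) by a factor of at most $2G$. For $d\ge\ell$, Theorem 1(iii) shows that any uniform guarantee from about $G^2s$ points must lose this factor, up to logarithms.

## 4. Proofs of the main results

We set
$$p=\frac{2d}{d+2}\in[6/5,2),\qquad\Theta(\mu)=\mu^{-1/2}+G\mu^{-1/p}\quad(\mu>0).$$
With this notation, $M_*=G^2s+(G^2\sqrt s)^p$.

### 4.1 Recovery for general coefficients

#### 4.1.1 Some preliminary facts

Since $\mathscr LF_\nu=(4\pi^2|\nu|^2a+\rho-2\pi\mathrm i\,\nu\cdot\nabla a)F_\nu$, there is a constant $C_2$ such that
$$\|\mathscr LF_\nu\|_{L^\infty}\le C_2\tilde\omega_\nu\le C_2\Big(1+\frac G{\max\{1,|\nu|\}}\Big)\omega_\nu.\tag{5}$$
The norms $\|\cdot\|_{\omega,2}$ and $\|\cdot\|_{H^2}$ are equivalent, uniformly in $d$. The next estimates are standard. We include the proof to show that their constants are also independent of $d$.

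**Lemma 4 (Elliptic estimates).** *For $a\in\mathcal A_G$ and $v\in V_\Lambda$,*
$$\|v\|_{\omega,2}\le C\|\mathscr Lv\|_{L^2}+CG\|\mathscr Lv\|_{L^p},\qquad\|v\|_{\tilde\omega,2}\le CG\|\mathscr Lv\|_{L^2}.$$

**Proof.** A nonnegative $w\in C^1(\mathbb T^d)$ satisfies $w\le\int_{\mathbb T}(w+|\partial_lw|)\,dx_l$ for every $l$. The iterated Hölder inequality used to prove the Gagliardo–Nirenberg–Sobolev inequality [8, §5.6.1] gives
$$\|w\|_{L^{d/(d-1)}}\le\prod_{l=1}^d\big(\|w\|_{L^1}+\|\partial_lw\|_{L^1}\big)^{1/d}\le\|w\|_{L^1}+\|\nabla w\|_{L^1}.$$
Take $w=|v|^\gamma$ with $\gamma=2(d-1)/(d-2)\le4$ and apply Cauchy–Schwarz. This yields $\|v\|_{L^{p'}}\le\|v\|_{L^2}+4\|\nabla v\|_{L^2}$, where $p'=2d/(d-2)$. Hence
$$\kappa^{-1}\|v\|_{H^1}^2\le\langle\mathscr Lv,v\rangle\le5\|\mathscr Lv\|_{L^p}\|v\|_{H^1},$$
so $\|v\|_{H^1}\le C\|\mathscr Lv\|_{L^p}$.

The first estimate now follows from $a\Delta v=-\mathscr Lv-\nabla a\cdot\nabla v+\rho v$. The second follows from $\|v\|_{\tilde\omega,2}\le\|v\|_{\omega,2}+G\|\nabla v\|_{L^2}$ and $p\le2$. ∎

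The next lemma is a one-sided discretization inequality for dictionaries in which only a few elements are large.

**Lemma 5 (Discretization).** *Let $q\in[1,2]$ and $M\ge2$, and let $\{\phi_\nu\}_{\nu\in\Lambda}$ be continuous functions with $\|\phi_\nu\|_{L^\infty}\le M^{1/q}$. Suppose that for every $t\ge1/4$ there is $\Lambda_t\subseteq\Lambda$ such that*
$$|\Lambda_t|\le Mt^{-q},\qquad\|\phi_\nu\|_{L^\infty}^2\le Mt^{2-q}\quad(\nu\notin\Lambda_t).$$
*If $m\ge CM\log^2(M)\log(2N/\varepsilon)$, then with probability at least $1-\varepsilon$ every function $g=\sum_\nu z_\nu\phi_\nu$ satisfies*
$$\|g\|_{L^q}\le576\,\|g\|_m+\|z\|_1.$$

**Proof.** By homogeneity, it suffices to show that $\|g\|_m\ge1/576$ whenever $\|g\|_{L^q}=1$ and $\|z\|_1\le1$. Write $\mathsf P$ for Lebesgue measure and $\mathsf P_m$ for the empirical measure. Let $t$ range over the powers of two in $[1/4,M^{1/q}]$. There are $J\le4\log_2M$ of them, and each satisfies $Mt^{-q}\ge1$. Put $\gamma_t=t^{-q}/(16J)$.

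*Step 1: a finite family of approximants.* Fix $t$. For $\nu\in\Lambda_t$, round the real and imaginary parts of $z_\nu$ towards zero to multiples of $1/(768M^2)$. Since $|\Lambda_t|\le16M$, this changes $g$ by at most $1/24\le t/6$.

The function $\sum_{\nu\notin\Lambda_t}z_\nu\phi_\nu$ is the mean of a random function with values in $\{0\}\cup\{\pm2\phi_\nu,\pm2\mathrm i\phi_\nu:\nu\notin\Lambda_t\}$. Replace it by the average of $r=\lceil CMt^{-q}\log M\rceil$ independent copies. By Hoeffding's inequality, the resulting approximant $\tilde g$ satisfies, at every point $\mathbf x$,
$$\mathbb P\big(|g(\mathbf x)-\tilde g(\mathbf x)|>t/3\big)\le4\exp\Big(-\frac{rt^q}{576M}\Big)\le\frac{\gamma_t}{16}.$$
All possible approximants belong to a deterministic family $\mathcal G_t$, independent of $g$, with
$$\log|\mathcal G_t|\le CMt^{-q}\log(M)\log(2N).$$
By Fubini's theorem, for every $g$ and every sample there is $\tilde g\in\mathcal G_t$ with
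$$(\mathsf P+\mathsf P_m)\big(|g-\tilde g|>t/3\big)\le\gamma_t/8.\tag{6}$$

*Step 2: sampling the level sets.* By Chernoff's bound, a set $E$ with $\mathsf P(E)\ge\gamma_t/2$ satisfies $\mathsf P_m(E)\ge\mathsf P(E)/2$, except with probability at most $e^{-m\gamma_t/16}$. The hypothesis on $m$ gives $m\gamma_t/16\ge\log(J|\mathcal G_t|/\varepsilon)$. So, with probability at least $1-\varepsilon$, this holds for all $t$ and all such sets of the form $\{|\tilde g|>2t/3\}$ with $\tilde g\in\mathcal G_t$. We work on this event.

Let $\alpha_t=\mathsf P(|g|>t)$ and suppose $\alpha_t\ge\gamma_t$. The approximant in (6) satisfies $\mathsf P(|\tilde g|>2t/3)\ge7\alpha_t/8$. Therefore
$$\mathsf P_m(|g|>t/3)\ge\frac{7\alpha_t}{16}-\frac{\gamma_t}8\ge\frac{\alpha_t}4.$$

*Step 3: summing over levels.* Integrating $|g|^q\le\frac14+4\sum_tt^q\mathbf 1_{|g|>t}$ gives $\sum_tt^q\alpha_t\ge3/16$. The levels with $\alpha_t<\gamma_t$ contribute at most $1/16$ to this sum. Since $\sum_tt^q\mathbf 1_{|g|>t/3}\le18|g|^q$, Step 2 gives
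$$18\int|g|^q\,d\mathsf P_m\ge\frac1{32}.$$
As $1\le q\le2$, it follows that $\|g\|_m\ge1/576$. ∎

**Proposition 6 (Sampling inequalities).** *Let $a\in\mathcal A_G$, $\mu\ge1$ and $m\ge C\mu\log^2(2\mu)\log(2N/\varepsilon)$. With probability at least $1-\varepsilon$, all $v\in V_\Lambda$ satisfy*
$$\|\mathscr Lv\|_{L^2}\le C\|\mathscr Lv\|_m+C\mu^{-1/2}\|v\|_{\tilde\omega,1},\tag{7}$$
$$\|\mathscr Lv\|_{L^p}\le C\|\mathscr Lv\|_m+C\,\Theta(\mu)\|v\|_{\omega,1}.\tag{8}$$
*For $0<\mu<1$, inequality (8) holds for every sample.*

**Proof.** For (7), apply Lemma 5 with $q=2$, $M=2\mu$, $\Lambda_t=\emptyset$ and $\phi_\nu=\sqrt\mu\,\mathscr LF_\nu/(C_2\tilde\omega_\nu)$.

For (8), take $q=p$ and $\phi_\nu=\mathscr LF_\nu/(C_2\Theta(\mu)\omega_\nu)$. By (5),
$$\|\phi_\nu\|_{L^\infty}\le\mu^{1/2}+\frac{\mu^{1/p}}{\max\{1,|\nu|\}}\le2\mu^{1/p}.$$
For $t\ge1/4$, let $R=\frac13(\mu t^{-p})^{1/d}$ and $\Lambda_t=\{\nu\in\Lambda:\max\{1,|\nu|\}\le R\}$. This set is empty if $R<1$, and in all cases $|\Lambda_t|\le(3R)^d=\mu t^{-p}$. Since $2/p-2/d=1$ and $2p/d=2-p$, every $\nu\notin\Lambda_t$ satisfies
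$$\|\phi_\nu\|_{L^\infty}^2\le2\mu+18\mu t^{2-p}\le26\mu t^{2-p}.$$
Thus Lemma 5 applies with $M=26\mu$. We use failure probability $\varepsilon/2$ in each application.

The last assertion follows from (5), because $\Theta(\mu)\ge G$ for $\mu<1$. ∎

#### 4.1.2 Proof of Theorems 2 and 3(i)

**Step 1: a null space inequality.** We claim that, with probability at least $1-\varepsilon/2$,
$$\|v\|_{\theta,2}\le C_3G\|\mathscr Lv\|_m+\frac{\|v\|_{\theta,1}}{4\sqrt s}\qquad\text{for all }v\in V_\Lambda.\tag{9}$$

For $\theta=\omega$, Lemma 4, Proposition 6 and $\tilde\omega\le2G\omega$ give
$$\|v\|_{\omega,2}\le CG\|\mathscr Lv\|_m+CG\,\Theta(\mu)\|v\|_{\omega,1}.$$
If $\mu=AM_*$ with $A\ge1$, then $G\,\Theta(\mu)\le2(As)^{-1/2}$. A large constant $A$ yields (9), and (3) allows this value of $\mu$.

For $\theta=\tilde\omega$, use the second estimate of Lemma 4 and (7), with $\mu=AG^2s$.

**Step 2: the error of a minimizer.** Set $c_1=1/(4C_3)$, $v=\hat u-u_\Lambda$, $e=\|\mathscr L(u-u_\Lambda)\|_m$ and $\sigma=\sigma_s(u_\Lambda)_\theta$. Splitting the frequencies into the $s$ largest weighted coefficients of $u_\Lambda$ and the rest gives
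$$\|\hat u\|_{\theta,1}\ge\|u_\Lambda\|_{\theta,1}-2\sigma+\|v\|_{\theta,1}-2\sqrt s\,\|v\|_{\theta,2}.$$
Comparing the objective values of $\hat u$ and $u_\Lambda$, we obtain
$$X:=\|\mathscr Lv\|_m+\lambda\|v\|_{\theta,1}\le2e+2\lambda\sigma+2\lambda\sqrt s\,\|v\|_{\theta,2}.$$
Inequality (9) reads $\|v\|_{\theta,2}\le C_3GX$, so the last term is at most $X/2$. Hence $X\le4e+4\lambda\sigma$ and
$$\|\hat u-u_\Lambda\|_{\theta,2}\le\sigma/\sqrt s+4C_3Ge.\tag{10}$$
For $u\in V_\Lambda$ we have $e=0$, so (4) holds for all such $u$ on the event (9).

**Step 3: the truncation error.** Let $E=\mathscr L(u-u_\Lambda)$. In both theorems $m\ge CG^2s\log(2/\varepsilon)$. Bernstein's inequality for the variables $|E(\mathbf x_i)|^2$ therefore gives
$$e^2\le2\|E\|_{L^2}^2+\frac{\|E\|_{L^\infty}^2}{G^2s}$$
with probability at least $1-\varepsilon/2$. Moreover, $\|E\|_{L^2}\le CG\|u-u_\Lambda\|_{H^2}$ and $\|E\|_{L^\infty}\le CGd\|u-u_\Lambda\|_{W^{2,\infty}}$. Inserting these bounds into (10) proves (4). ∎

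### 4.2 Proof of Theorem 1

The constants $C,c$ below do not depend on $C_0$ or $c_0$, which are chosen last.

**Step 1: the coefficient and the solution.** Let $h$ be the largest power of two with $4h+2\le s$, so that $h\ge s/12$. The Rudin–Shapiro signs $\epsilon_j\in\{\pm1\}$ satisfy $|\sum_{j=1}^h\epsilon_jz^j|\le\sqrt{2h}$ for $|z|=1$ [14]. Hence
$$P_1(t)=\frac1{\sqrt{2h}}\sum_{j=1}^h\epsilon_j\cos(2\pi jt)$$
satisfies $|P_1|\le1$ and $\int_{\mathbb T}P_1^2=1/4$.

Let $P_2$ be a Fejér mean of $\operatorname{sign}(\sin2\pi t)$. It has mean zero and $|P_2|\le1$. We take its degree so large that $|P_2|\ge1/2$ outside a set of measure at most $1/(200G^4s)$.

Let $Q_1,Q_2$ be the mean-zero primitives of $P_1,P_2$, and let $S_1$ be the mean-zero primitive of $Q_1$. All three are bounded by $1$. With $k=\lceil G^2s\rceil$, $\varphi(t)=\cos2\pi t$ and $u_0(t)=\sin(2\pi t)/(2\pi)$, define
$$a=1+\frac G{2k}\big(Q_1(kx_1)+Q_2(kx_2)\big),\qquad u=u_0(x_1)-\frac G{2k^2}S_1(kx_1)\varphi(x_1).$$
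Then $|a-1|\le1/(Gs)$ and $\partial_la=\frac G2P_l(kx_l)$ for $l=1,2$, so $a\in\mathcal A_G$. The frequencies of $u$ are $\pm1$ and $\pm jk\pm1$ with $1\le j\le h$. Thus $u$ is $s$-sparse and belongs to $V_\Lambda$.

Put $\psi=P_1(kx_1)\varphi(x_1)$. Differentiation gives, uniformly,
$$u=u_0+O(1/G),\qquad u'=\varphi+O(1/G),\qquad u''=-\tfrac G2\psi+O(1).\tag{11}$$
In $f=-au''-\frac G2P_1(kx_1)u'+\rho u$, the two terms of order $G$ cancel. Hence
$$\|f\|_{L^\infty}\le C.\tag{12}$$

**Step 2: functions with a small penalty are far from $u$.** The function $\psi$ has $4h$ nonzero Fourier coefficients, each of modulus $(32h)^{-1/2}$. Thus $\|\psi\|_{L^2}^2=1/8$ and, for $v\in V_\Lambda$,
$$\Big|\int\psi\,\Delta v\Big|+\Big|\int\psi v\Big|\le C\,\frac{\|v\|_{\omega,1}}{\sqrt s}.\tag{13}$$
By (11), $\|u\|_{H^2}=\frac G2\|\psi\|_{L^2}+O(1)$. Testing $\Delta(u-v)$ against $\psi$ gives
$$\|u-v\|_{H^2}\ge\|u\|_{H^2}-C-C\,\frac{\|v\|_{\omega,1}}{\sqrt s}.\tag{14}$$

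For the $L^2$-error we test the equation against $\psi$. Let $H_1=(P_1(kx_1)^2-\frac14)\varphi(x_1)$ and $H_2=\psi P_2(kx_2)$. Then
$$\int\psi\,\mathscr Lv=-\frac G8\int\varphi\,\partial_1v-\frac G2\sum_{l=1}^2\int H_l\,\partial_lv-\int(a-1)\psi\,\Delta v-\int\psi\,\Delta v+\rho\int\psi v.$$
The functions $H_l$ are bounded by $1$, and their frequencies satisfy $|\nu_1|\ge k-1$. Hence $|\int H_l\,\partial_lv|\le C\|v\|_{\omega,1}/k$. The term containing $a-1$ is at most $\|v\|_{\omega,1}/(Gs)$ in modulus, and (13) bounds the last two terms. Since $\int\varphi\,\partial_1v=4\pi^2\int u_0v$, we conclude that
$$\Big|\int u_0v\Big|\le\frac CG\Big(\|\mathscr Lv\|_{L^1}+\frac{\|v\|_{\omega,1}}{\sqrt s}\Big).\tag{15}$$

**Step 3: separation of the collocation points.** Let $D=\min\{d,\lceil\ell\rceil\}\ge3$. Since $m\le M_*\le2G^4s$, we have $m^{1/D}\le Cm^{1/d}$. Define the distance between two points as the largest circular distance among their first $D$ coordinates. Two sample points are at distance less than $\delta\le1/2$ with probability $(2\delta)^D$.

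Put $\delta_j=2^{-j-1}m^{-1/D}$ for $j\ge0$. Let $j(i)$ be the least $j$ such that all other sample points are at distance at least $\delta_j$ from $\mathbf x_i$. Let $I_j=\{i:j(i)=j\}$. For $j\ge1$, a union bound gives $\mathbb P(j(i)\ge j)\le2^{-(j-1)D}$. Therefore $\mathbb E|I_j|\le8m\,2^{-3j}$ for all $j\ge0$, and
$$\mathbb E\sum_j2^j|I_j|^{1/2}\le10\sqrt m.$$
By Markov's inequality and two union bounds, the following hold together with probability at least $0.96$:

- (a) $\sum_j2^j|I_j|^{1/2}\le500\sqrt m$.
- (b) All pairwise distances are at least $\frac12(50m^2)^{-1/D}$. In particular, $\delta_j\ge\frac14(50m^2)^{-1/D}$ whenever $I_j\ne\emptyset$.
- (c) $|\partial_2a(\mathbf x_i)|\ge G/4$ for all $i$.

We fix such a sample.

**Step 4: interpolation with a small penalty.** Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and nonnegative Fourier transform, for instance a normalized autocorrelation. Then $\chi''(0)<0$. Let $\mathcal K_j$ be the periodization of $\prod_{l\le D}\chi(x_l/\delta_j)$.

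The Fourier coefficients of $\mathcal K_j$ form a probability distribution. Thus $\mathcal K_j=\mathbb EF_\xi$ for a random frequency $\xi=(\xi_1,\dots,\xi_D,0,\dots,0)$ with independent entries. Differentiating four times at the origin gives $\mathbb E\xi_l^4\le C\delta_j^{-4}$. In Steps 4 and 5, expectations and probabilities refer to $\xi$ only.

Let $R_j=\lceil\sqrt D/\delta_j\rceil$ and $\zeta=\xi+\tau R_j\mathbf e_2$, where $\tau\in\{-1,0,1\}$. Then $\mathbb E\omega_\zeta^2\le CR_j^4$. For $z\in\mathbb C^{I_j}$, consider
$$w_{j,\tau}=\sum_{i\in I_j}z_i\,(F_{\tau R_j\mathbf e_2}\mathcal K_j)(\cdot-\mathbf x_i)=\mathbb E[Z(\zeta)F_\zeta],\qquad Z(\nu)=\sum_{i\in I_j}z_iF_{-\nu}(\mathbf x_i).$$
For distinct $i,i'\in I_j$ we have $\mathcal K_j(\mathbf x_i-\mathbf x_{i'})=0$. Hence $\mathbb E|Z(\zeta)|^2=\|z\|_2^2$, and Cauchy–Schwarz gives
$$\|w_{j,\tau}\|_{\omega,1}=\mathbb E\big[\omega_\zeta|Z(\zeta)|\big]\le CR_j^2\|z\|_2.\tag{16}$$

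We use one of two families of bumps:
$$B_j=\frac{\mathcal K_j}{R_j^2}\quad\text{(even)},\qquad\text{or}\qquad B_j=\frac{\sin(2\pi R_jx_2)}{2\pi R_j}\,\mathcal K_j\quad\text{(odd)}.$$
Let $\beta_i=\mathscr L[B_{j(i)}(\cdot-\mathbf x_i)](\mathbf x_i)$. For the even family,
$$\beta_i=\frac{a(\mathbf x_i)D|\chi''(0)|\delta_{j(i)}^{-2}+\rho}{R_{j(i)}^2}\ge c.$$
For the odd family, $B_j(0)=\Delta B_j(0)=0$ and $\nabla B_j(0)=\mathbf e_2$. Thus $|\beta_i|=|\partial_2a(\mathbf x_i)|\ge G/4$ by (c).

For $y\in\mathbb R^m$, define
$$Wy=\sum_i\frac{y_i}{\beta_i}B_{j(i)}(\cdot-\mathbf x_i).$$
Each bump vanishes near all the other sample points, so $\mathscr L[Wy](\mathbf x_i)=y_i$ for all $i$. Apply (16) with $z_i=y_i/\beta_i$ and sum over $j$ using (a). For the even family this gives
$$\|Wy\|_{\omega,1}\le C\sum_j|I_j|^{1/2}\|y\|_\infty\le C\sqrt m\,\|y\|_\infty.$$
For the odd family, since $R_j\le C\sqrt D\,2^jm^{1/d}$, it gives
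$$\|Wy\|_{\omega,1}\le\frac CG\sum_jR_j|I_j|^{1/2}\|y\|_\infty\le\frac{C\sqrt D\,m^{1/p}}G\|y\|_\infty.$$
Choosing the better family, we obtain
$$\|Wy\|_{\omega,1}\le\frac{C\sqrt D}{\Theta(m)}\|y\|_\infty.\tag{17}$$

**Step 5: passing to the hyperbolic cross.** Suppose $I_j\ne\emptyset$. By (b), $D\le\ell+1$ and $m\le2G^4s$, we have $R_j\le(Gs)^C$ and
$$\mathbb E\prod_l(1+|\zeta_l|)\le(1+R_j)(C/\delta_j)^D\le(Gs)^C.$$
Markov's inequality gives $\mathbb P(\zeta\notin\Lambda)\le(Gs)^C/n$. Using $|Z|\le\|z\|_1$ and Cauchy–Schwarz,
$$\|w_{j,\tau}-(w_{j,\tau})_\Lambda\|_{\omega,1}\le CR_j^2\|z\|_1\,\mathbb P(\zeta\notin\Lambda)^{1/2}.$$
Summing over $j$ and applying (5), we find
$$\big\|\mathscr L[Wy-(Wy)_\Lambda]\big\|_{L^\infty}\le(Gs)^Cn^{-1/2}\|y\|_\infty\le\tfrac12\|y\|_\infty$$
if $C_0$ is large.

The linear map $y\mapsto(\mathscr L[(Wy)_\Lambda](\mathbf x_i))_i$ is therefore within $1/2$ of the identity on $(\mathbb R^m,\|\cdot\|_\infty)$. Its inverse has norm at most $2$. By (12) and (17), there is a real $w\in V_\Lambda$ with
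$$\mathscr Lw(\mathbf x_i)=f(\mathbf x_i)\quad\text{for all }i,\qquad\|w\|_{\omega,1}\le\frac{C\sqrt D}{\Theta(m)}.\tag{18}$$

One of the two terms of $M_*$ is at least $M_*/2$, and (2) gives $m\le M_*/2$. Since $1/p\ge1/2$,
$$\frac1{\Theta(m)}\le\min\Big\{\sqrt m,\frac{m^{1/p}}G\Big\}\le\sqrt{\frac{2m}{M_*}}\;G\sqrt s.$$
Consequently,
$$\|w\|_{\omega,1}\le C\eta\,G\sqrt s,\qquad\eta:=\sqrt{Dm/M_*}\le\sqrt{2c_0}.\tag{19}$$

**Step 6: conclusion.** Let $\hat u$ be a minimizer for any $\lambda>0$. Comparing its objective value with those of $w$ and of $0$ gives
$$\|\hat u\|_{\omega,1}\le\|w\|_{\omega,1},\qquad\|\mathscr L\hat u\|_m\le2\|f\|_m\le C.\tag{20}$$
Recall that $\|u\|_{H^2}\ge cG$ for large $C_0$. Part (i) follows from (14), (19) and (20), when $C_0$ is large and $c_0$ is small.

For (ii), apply Proposition 6 with $\varepsilon=0.05$ and $\mu=m/(C\log^2(2m)\log(40N))$. Together with Step 3, the failure probability is at most $0.09$. Since $N\ge n\ge(Gs)^{C_0}$, we have $m/\mu\le C\log^3N$ and $D\le C\log N$. Also, $\Theta(\mu)\le(m/\mu)^{5/6}\Theta(m)$. Hence (8), (18) and (20) give
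$$\|\mathscr L\hat u\|_{L^1}\le\|\mathscr L\hat u\|_{L^p}\le C+C\sqrt D\,(m/\mu)^{5/6}\le C\log^3N.$$
By (15), $|\int u_0\hat u|\le C(\eta+G^{-1}\log^3N)$. Testing $u-\hat u$ against $u_0$ and using (11), we get
$$\|u-\hat u\|_{L^2}\ge\|u\|_{L^2}-C\big(\eta+G^{-1}\log^3N\big).$$
Since $\|u\|_{L^2}\ge c$, this proves (ii).

For (iii), note that $u-w$ and $0$ both produce zero data. The assumed bound forces $\mathcal D(0)=0$. As $u$ is $s$-sparse, $\sigma_s(u-w)_\omega\le\|w\|_{\omega,1}$. Therefore (14) and (19) give
$$cG\le\|u-w\|_{H^2}\le K\,\frac{\|w\|_{\omega,1}}{\sqrt s}\le CK\eta G.$$
Thus $K\ge c/\eta$, as claimed. ∎

### 4.3 Proof of Theorem 3(ii)

We place the solution on the most heavily penalized members of a large family of frequencies. Its samples are then matched using the other members.

**Step 1: the coefficient and a corrector.** Let $r=\lceil\log_2(200G^4s^2)\rceil\le C\ell$ and $k=\lceil G^3\ell^2\rceil$. For large $C_0$ we have $d\ge r+1$ and $n\ge(2k+2)2^r$. Set
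$$\Gamma=\{1\}\times\{-1,1\}^r\times\{0\}^{d-r-1},\qquad\Omega=4\pi^2(r+1)+\rho\le C\ell.$$
With $\vartheta=2\pi kx_1$, define
$$a=1+\frac G{2\pi k}\sin\vartheta\in\mathcal A_G,\qquad U=1+\frac{2\pi\mathrm iG\cos\vartheta+\frac\Omega4\cos2\vartheta}{(2\pi k)^2}.$$
For every $\nu\in\Gamma$ we have $\mathscr LF_\nu=bF_\nu$ and $\mathscr L(UF_\nu)=b_*F_\nu$, where
$$b=4\pi^2(r+1)a+\rho-2\pi\mathrm iG\cos\vartheta,\qquad b_*=Ub-aU''-a'U'-4\pi\mathrm i\,aU'.$$
Here $-U''=2\pi\mathrm iG\cos\vartheta+\Omega\cos2\vartheta$ and $|a-1|+|U-1|+|U'|\le CG\ell/k$. It follows that
$$b_*=\Omega(1+\cos2\vartheta)+O(G^2\ell^2/k)=2\Omega\cos^2\vartheta+O(1/G).$$
On the other hand, $|b|\ge c(1+G|\cos\vartheta|)$. Hence, everywhere on $\mathbb T^d$,
$$|b_*/b|\le C\ell/G.\tag{21}$$

**Step 2: the solution.** Let $h=\lfloor s/10\rfloor$. Let $S\subset\Gamma$ consist of the $h$ frequencies with the largest values of $\theta_\nu+\theta_{-\nu}$, and let $\theta_*$ be the least of these $h$ values. Put
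$$g=\sum_{\nu\in S}F_\nu,\qquad u=2\operatorname{Re}(Ug).$$
The $10h$ frequencies $\pm(\nu+jk\mathbf e_1)$, with $\nu\in S$ and $|j|\le2$, are distinct and lie in $\Lambda$. Thus $u$ is $s$-sparse, and its coefficients at $\pm\nu$ equal $1$ for $\nu\in S$. For large $C_0$,
$$\|u\|_{L^2}^2=2h\|U\|_{L^2}^2\le3h.$$

**Step 3: an interpolant.** Let $\Gamma'=\Gamma\setminus S$, so that $|\Gamma'|\ge100m^2$. Define $A=(F_\nu(\mathbf x_i))_{i\le m,\,\nu\in\Gamma'}$ and $H=AA^*/|\Gamma'|$. By orthonormality,
$$\mathbb E\|H-I\|_F^2\le\frac{m^2}{|\Gamma'|}\le\frac1{100},\qquad\mathbb E\sum_i|g(\mathbf x_i)|^2=mh.$$
So, with probability at least $0.92$, we have $\|H-I\|\le1/2$ and $\sum_i|g(\mathbf x_i)|^2\le25mh$.

On this event, let $y_i=(b_*g/b)(\mathbf x_i)$ and $z=A^*H^{-1}y/|\Gamma'|$. Then $Az=y$. By (21), for small $c_0$,
$$\|z\|_1\le|\Gamma'|^{1/2}\|z\|_2\le\sqrt2\,\|y\|_2\le\frac{C\ell}G\sqrt{mh}\le\frac h{20}.$$
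The function $w=2\operatorname{Re}\sum_{\nu\in\Gamma'}z_\nu F_\nu$ satisfies $\mathscr Lw(\mathbf x_i)=f(\mathbf x_i)$ for all $i$, and $\|w\|_{\theta,1}\le\theta_*h/20$.

**Step 4: conclusion.** Every minimizer satisfies $\|\hat u\|_{\theta,1}\le\|w\|_{\theta,1}$. For each $\nu\in S$, choose one of $\pm\nu$ whose weight is at least $\theta_*/2$. On these $h$ frequencies, the moduli of the coefficients of $\hat u$ sum to at most $h/10$, while each coefficient of $u$ equals $1$. By Cauchy–Schwarz,
$$\|u-\hat u\|_{L^2}\ge0.9\sqrt h\ge\tfrac12\sqrt{3h}\ge\tfrac12\|u\|_{L^2}.\qquad∎$$

## 5. Conclusions and open problems

For $d\ge3$, the practical existence theorem of [5] extends to all uniformly elliptic $C^1$ coefficients. Over the class $\mathcal A_G$, its training problem needs $G^2s+(G^4s)^{d/(d+2)}$ random points, up to logarithmic factors. The second term is caused by the normalization of the features and can be removed by changing it. In high dimension, the first term persists under every normalization.

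Our bounds match only up to the factor $\min\{d,\ell\}\,\ell^2\log N$. The lower bounds also assume a hyperbolic cross whose order is at least a fixed power of $Gs$. We have not optimized this power, and smaller crosses may behave differently.

The lower bounds concern independent uniform points, as in [5]. They do not exclude better results for points adapted to the coefficient. Finally, Theorem 3(ii) covers weighted $\ell^1$ penalties only. It remains open whether another method can recover exactly sparse solutions stably from substantially fewer than $G^2s$ uniform points.
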